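# Multiple Kernel Learning Is Universal for Multi-Task Classification with a Learned Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization in multi-task classification with a learned kernel is well understood when the kernel is a convex combination of given base kernels. This paper shows that this case contains all others. For any family of kernels and any sample, we construct base kernels with two properties. Every kernel of the family is dominated, in the positive semidefinite order, by a convex combination of them. Moreover, the elementary union bound for these base kernels exceeds the Empirical Rademacher Complexity of the original hypothesis space by at most a universal factor. For tasks with common inputs, this gives a two-sided formula for the benefit of sharing a kernel, valid for every kernel family and every number of tasks. The result is a matrix form of the Bednorz–Latała theorem on Bernoulli processes, and it yields a Grothendieck theorem for every norm on $\mathbb R^n$.

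## 1 Introduction

Multi-Task Learning (MTL) trains $T$ related classifiers together, so that the data of each task can assist the others. In kernel-based MTL, the shared object is a kernel $k$, with feature mapping $\phi_k$, which is selected from a family $\mathcal K$ during training. A general Hypothesis Space (HS) of this kind is

$$\mathcal F_{s,\mathcal K}\triangleq\big\{x\mapsto(\langle w_t,\phi_k(x)\rangle)_{t=1}^T:\ \|w_t\|^2\le\lambda_t^2R,\ \lambda\ge0,\ \|\lambda\|_s\le1,\ k\in\mathcal K\big\},\tag{1}$$

where $1\le s\le\infty$. The case $s=\infty$ gives all tasks the same radius, as in [11]. Given $N$ inputs $x_t^i$ per task, the gap between the classification error and the empirical margin loss is controlled by the Empirical Rademacher Complexity (ERC)

$$\hat R(\mathcal F)\triangleq\frac2{TN}\,E_\sigma\sup_{f\in\mathcal F}\sum_{t,i}\sigma_t^if_t(x_t^i),$$

where the $\sigma_t^i$ are independent uniform signs [10, 11].

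Li, Georgiopoulos and Anagnostopoulos [10] studied (1) for a fixed kernel and for Multiple Kernel Learning (MKL) [8], where $\mathcal K$ consists of nonnegative combinations of $M$ base kernels. For convex combinations, the ERC can be estimated by a union bound over the base kernels. This is the origin of the logarithmic dependence on $M$ in [4, 10, 12].

Many kernel families are not of this form. Examples are Gaussian kernels with a learned metric and kernels computed by a neural network. They have been analyzed through the pseudo-dimension of $\mathcal K$ [15, 18], its covering numbers [20], or the complexity of its feature mappings [13]. These quantities give upper bounds only, since a family can be large and yet harmless. For instance, the matrices $0\preceq K\preceq I$ have quadratically many parameters, but they generate the same HS as the single matrix $I$. This leaves a basic question. Which property of a kernel family makes its ERC small, and how much is gained by sharing the kernel among $T$ tasks?

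In this paper, we answer the question up to universal constants, with no structural assumption on $\mathcal K$. A kernel family has small ERC if and only if it is dominated by an MKL family whose union bound is small (Theorem 1). The domination holds kernel by kernel: each kernel is replaced by one convex combination that is at least as good for every labeling.

We then show that every HS (1) is contained, on the sample, in one of the MKL spaces of [10] with comparable ERC (Theorem 2). For tasks with common inputs, one list of base kernels determines the ERC for all $T$ (Theorem 3). Finally, we extend the domination to indefinite forms (Theorem 4). All proofs are given in the Appendix.

## 2 Arbitrary Families of Kernel Matrices

We write $|x|$ for the Euclidean norm, $\|K\|$ for the spectral norm, and $\preceq$ for the positive semidefinite (PSD) order. The vector $\sigma$ is uniform on $\{-1,1\}^n$. The letters $C,c$ denote positive universal constants that may change from line to line.

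### 2.1 Theoretical Results

For a bounded family $\mathcal K$ of $n\times n$ PSD matrices, define

$$b(\mathcal K)\triangleq E\sup_{K\in\mathcal K}\sqrt{\sigma^\top K\sigma}.$$

For one task with $n$ inputs, the ERC equals $2\sqrt R\,b(\mathcal K)/n$.

A *dictionary* is a finite list $\mathcal D=(A_1,\dots,A_M)$ of PSD matrices with

$$\operatorname{tr}A_m+\ln(m+1)\,\|A_m\|\le1\quad\text{for all }m.\tag{2}$$

Its MKL family and the associated norm are

$$\mathcal M(\mathcal D)\triangleq\operatorname{conv}\{A_1,\dots,A_M,\ e_1e_1^\top,\dots,e_ne_n^\top\},\qquad\|x\|_{\mathcal D}^2\triangleq\max_{G\in\mathcal M(\mathcal D)}x^\top Gx.$$

The coordinate kernels $e_ie_i^\top$ act as slack variables for single examples. They incur no logarithmic cost, because $\sigma_i^2=1$. The following is a standard union bound, of the kind used in [12].

**Lemma 1.** *Every finite or infinite list $\mathcal D$ satisfying (2) has $E\|\sigma\|_{\mathcal D}^2\le16$.*

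Hence, if each $K\in\mathcal K$ satisfies $K\preceq\beta^2G$ for some $G\in\mathcal M(\mathcal D)$, then $b(\mathcal K)\le4\beta$. Our main result is the converse.

**Theorem 1.** *For every bounded family $\mathcal K$ of PSD matrices, there is a dictionary $\mathcal D$ such that each $K\in\mathcal K$ satisfies*

$$K\preceq C\,b(\mathcal K)^2\,G\quad\text{for some }G\in\mathcal M(\mathcal D).$$

All theorems of the paper rest on the next lemma. For a set $\mathcal C\subset\mathbb R^n$ and a square-integrable random vector $z$, put

$$b(\mathcal C)\triangleq E\sup_{x\in\mathcal C}|\langle\sigma,x\rangle|,\qquad[z]_{\mathcal D}^2\triangleq\max_{G\in\mathcal M(\mathcal D)}E\,z^\top Gz.$$

It is essential that the maximum is outside the expectation.

**Lemma 2.** *For every compact $\mathcal C\subset\mathbb R^n$, there is a dictionary $\mathcal D$ with the following property. If $v$ is a centered Gaussian vector with $\Pr(v\in\mathcal C)\ge0.99$, and $z$ is any square-integrable vector on the same probability space, then*

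$$E\langle z,v\rangle\le C\,b(\mathcal C)\,[z]_{\mathcal D}.$$

### 2.2 Analysis

Several comments on Theorem 1 are in order.

- If $K\preceq G'$, the norm of any function on the sample is no larger under $G'$ than under $K$. Thus the dominating combination attains a margin at least as large, and an SVM objective at least as small, for all labelings at once. This includes tasks that played no role in selecting $K$.

- Domination is much stronger than inclusion of single-task spaces. The families $\{I\}$ and $\{uu^\top:|u|=1\}$ generate the same single-task HS. Yet a convex combination of the $uu^\top$ must be multiplied by at least $n$ to dominate $I$. The difference matters in MTL, where a rank-one kernel forces all tasks to be parallel.

- The Bednorz–Latała theorem [1] describes $b(\mathcal C)$ for any set of functions, and so determines the order of the number $b(\mathcal K)$. It treats each function separately and, as the last example shows, does not by itself give domination. It corresponds to the rank-one case of Theorem 1. Indeed, $xx^\top\preceq G$ splits $x$ into a vector of $\ell_1$-norm at most $1$ and a vector in a fixed set of bounded Gaussian width. Our proof uses this case as an input.

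- Theorem 1 also applies to kernels on pairs (task, input) [5]. It therefore covers models that learn the relations between tasks.

- The dictionary depends on the inputs, though not on the labels, and it may have $e^{Cn}$ elements. Theorem 1 is a structural result and does not provide an efficient training algorithm.

## 3 Sharing the Kernel among Tasks

We now return to (1). Let $K_t$ be the Gram matrix of $k$ on the inputs of task $t$, and assume that these matrices are bounded over $k\in\mathcal K$.

### 3.1 Theoretical Results

By the Cauchy–Schwarz inequality, as in [10],

$$\hat R(\mathcal F_{s,\mathcal K})=\frac{2\sqrt R}{TN}\,b_s,\qquad b_s\triangleq E\sup_{k\in\mathcal K,\ \|\lambda\|_s\le1}\ \sum_{t=1}^T\lambda_t\sqrt{\sigma_t^\top K_t\sigma_t}.\tag{3}$$

Let $n=TN$. We regard a block-diagonal PSD matrix $G=\operatorname{diag}(G_1,\dots,G_T)$ as a kernel on the $n$ sample points.

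**Theorem 2.** *For every $\mathcal K$ and every $s\in[1,\infty]$, there is a dictionary $\mathcal D$ of block-diagonal matrices with the following property. For each $k\in\mathcal K$ and each $\lambda\ge0$ with $\|\lambda\|_s\le1$, there are $G\in\mathcal M(\mathcal D)$ and $\mu\ge0$ with $\|\mu\|_2\le1$ such that*

$$\lambda_t^2K_t\preceq C\,b_s^2\,\mu_t^2\,G_t,\qquad t=1,\dots,T.$$

*Consequently, the MKL family $\mathcal K'=Cb_s^2\mathcal M(\mathcal D)$ satisfies $\mathcal F_{s,\mathcal K}\subset\mathcal F_{2,\mathcal K'}$ on the sample, and*

$$\hat R(\mathcal F_{s,\mathcal K})\le\hat R(\mathcal F_{2,\mathcal K'})\le C\,\hat R(\mathcal F_{s,\mathcal K}).$$

To isolate the effect of $T$, suppose next that all tasks have the same $N$ inputs, as in multi-label classification. Then $\mathcal K$ is a family of $N\times N$ matrices. Given PSD matrices $A_1,A_2,\dots$, define

$$\Psi_T\triangleq\sup_{K\in\mathcal K}\ \inf\Big\{\operatorname{tr}D+\sum_m\theta_m\Big(\operatorname{tr}A_m+\frac{\ln(m+1)}T\|A_m\|\Big):\ K\preceq D+\sum_m\theta_mA_m\Big\},$$

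where $D\succeq0$ is diagonal and $\theta\ge0$ has finite support.

**Theorem 3.** *For every bounded $\mathcal K$, there is one sequence $A_1,A_2,\dots$ such that, for all $T\ge1$ and all $s\in[2,\infty]$,*

$$c\,\frac{\sqrt{R\Psi_T}}{NT^{1/s}}\ \le\ \hat R(\mathcal F_{s,\mathcal K})\ \le\ 8\,\frac{\sqrt{R\Psi_T}}{NT^{1/s}}.$$

*The upper bound holds for every sequence.*

### 3.2 Analysis

We draw four conclusions from these results.

- The space $\mathcal F_{2,\mathcal K'}$ is the MKL space of [10] with parameters $s=2$ and $r=1$. By Theorem 2, no kernel family and no choice of $s$ can improve on these spaces by more than a constant factor in the ERC, once the base kernels are chosen suitably.

- Theorem 3 splits the cost of learning a kernel into two parts. The trace of the dominating kernel is paid by every task. The description length $\ln(m+1)$ of a base kernel, weighted by its spectral norm, is divided among the tasks. The lower bound shows that sharing a kernel reduces the ERC in no other way.

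- For $M$ given base kernels with $k_m(x,x)\le1$, using them as the sequence gives $\Psi_T\le N(1+\ln(M+1)/T)$. This is the familiar form of the MKL bound. The content of Theorem 3 is that a bound of this form is sharp for every family.

- On common inputs and for $s\ge2$, the factor $T^{-1/s}$ found in [10] is the entire dependence on $s$. To contain the equal-radius space with parameter $R$, the space $\mathcal F_{s,\mathcal K}$ needs parameter $RT^{2/s}$, and the two ERCs then agree up to constants. In this range, learning the radii costs only a constant factor.

## 4 Discussion

### 4.1 Relation to Grothendieck's theorem

The little Grothendieck theorem [17] states that a PSD form with $x^\top Kx\le\|x\|_\infty^2$ is dominated by a diagonal form of bounded trace. Theorem 1 replaces $\|\cdot\|_\infty$ by any norm with bounded Rademacher mean, at the price of adding a dictionary. The classical theorem cannot be used for this purpose, since it fails on subspaces of $\ell_\infty$.

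The full Grothendieck theorem removes the assumption that the form is PSD. It extends as well.

**Theorem 4.** *Let $\|\cdot\|_X$ be a norm on $\mathbb R^n$ with $E\|\sigma\|_X\le1$. There is a dictionary $\mathcal D$ such that every symmetric matrix $Q$ with $|x^\top Qy|\le\|x\|_X\|y\|_X$ for all $x,y$ satisfies*

$$-CG\preceq Q\preceq CG\quad\text{for some }G\in\mathcal M(\mathcal D).$$

### 4.2 Other related works

Ying and Campbell [20] reduced the complexity of kernel learning to the supremum of a Rademacher chaos, which they bounded by an entropy integral. Krahmer, Mendelson and Rauhut [7] bounded suprema of PSD quadratic forms by generic chaining in the spectral norm. Like the bounds of [13, 15, 18], these estimates measure the size of the family and do not exploit the PSD order.

The closest results in spirit are Talagrand's majorizing measure and convex hull theorems [19] and the Bednorz–Latała theorem [1]. They explain suprema of *linear* forms by union bounds and $\ell_1$ bounds. More recently, Hua, Song and Tudose [6] proved Talagrand's convexity conjecture. Bednorz, Martynek and Meller proved the Hanson–Wright bound in Banach spaces [2] and a Sudakov minoration for Gaussian chaos [3]. To our knowledge, these works do not yield domination in the PSD order.

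Our proofs borrow three further ideas. The identity between the trace of the Jacobian of a projection and its covariance with Gaussian noise is Stein's formula for degrees of freedom; see [14]. The truncation in the proof of Theorem 2 is familiar from proofs of Grothendieck's inequality [17]. The passage from Lemma 2 to Theorem 4 follows Pisier's proof of his factorization theorem [16].

## 5 Conclusions

We showed that every kernel family is dominated, on the sample, by an MKL family of the same complexity up to a universal constant. The union bound over base kernels is therefore a complete method for bounding the ERC of kernel learning, for one task or for many. For common inputs, it also determines how the ERC decreases with the number of tasks. It remains open for which families a near-optimal dictionary can be searched efficiently.

## 6 Appendix

### 6.1 Preliminaries

Throughout, $g$ is a standard Gaussian vector, $B_2$ and $B_\infty$ are the unit balls of $\ell_2^n$ and $\ell_\infty^n$, and $P_S$ is the orthogonal projection onto a subspace $S$. Distances are Euclidean. For a random vector, $\|w\|_{L_2}\triangleq(E|w|^2)^{1/2}$. We use the minimax theorem and the following known facts.

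**(F1)** A centered Gaussian vector satisfies $E|w|^4\le3\|w\|_{L_2}^4$. By the Paley–Zygmund inequality, $\Pr(|w|\ge\frac12\|w\|_{L_2})\ge\frac3{16}$.

**(F2)** For PSD matrices, $K\preceq G$ if and only if $K^{1/2}B_2\subset G^{1/2}B_2$.

**(F3)** *Dual Sudakov inequality* [9, Section 3.3]. Let $W$ be the unit ball of a norm $\|\cdot\|_W$. Then $S\cap B_2$ is covered by at most $\exp(C\epsilon^{-2}(E\|P_Sg\|_W)^2)$ translates of $\epsilon W$ with centers in $S$.

**(F4)** *The Bednorz–Latała theorem [1], combined with the majorizing measure theorem [19].* If $b(\mathcal C)\le1$, there are sets $U_j\subset\mathbb R^n$, $j\ge0$, of size at most $2^{2^j}$, such that every $x\in\mathcal C$ splits as $x=x'+x''$ with $\|x'\|_1\le C$ and $\sum_j2^{j/2}\operatorname{dist}(x'',U_j)\le C$.

Let $x_1^*\ge x_2^*\ge\cdots$ be the absolute values of the entries of $x'$, padded with zeros. Removing the $2^j$ largest entries leaves a vector of norm at most $\sum_{i\ge j}2^{i/2}x_{2^i}^*$. Also, $\sum_i2^ix_{2^i}^*\le2\|x'\|_1$. Hence (F4) implies that, for $x\in\mathcal C$,

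$$\sum_{j\ge0}2^{j/2}d_j(x)\le C,\qquad d_j(x)\triangleq\min\{|x-q-y|:\ q\in U_j,\ |\operatorname{supp}y|\le2^j\}.\tag{4}$$

The next lemma is the central tool. It turns a short list of directions, which correlate with the individual realizations of a Gaussian vector, into a short list of subspaces that capture a fixed share of its covariance.

**Lemma 3.** *Let $0<\alpha\le1$ and $d\ge1$, and let $V$ be a nonempty set of at most $e^d$ unit vectors. There is a family $\mathcal P$ of at most $e^{C_\alpha d}$ orthogonal projections, each of rank at most $C_\alpha d$, with the following property. For every centered Gaussian vector $w$ with*

$$E\max_{u\in V}|\langle u,w\rangle|\ge\alpha\|w\|_{L_2},\tag{5}$$

*some $P\in\mathcal P$ satisfies $\|Pw\|_{L_2}\ge\frac\alpha4\|w\|_{L_2}$. Here $C_\alpha$ depends only on $\alpha$.*

*Proof.* Put $h(y)=\max_{u\in V}|\langle u,y\rangle|$ and $\ell=8\sqrt d$. Then $Eh(g)\le\sqrt{2\ln(2e^d)}\le\ell/4$.

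Let $\Pi$ be the nearest-point map onto the polytope $\ell\operatorname{conv}(\pm V)$. It is 1-Lipschitz. On the set of points mapped to the relative interior of a given face, it is the projection onto the affine hull of that face. Hence its Jacobian $\nabla\Pi(y)$ is an orthogonal projection for almost every $y$. Since $\Pi(y)$ maximizes $\langle y,x\rangle-|x|^2/2$ over the polytope,

$$\langle y,\Pi(y)\rangle\ge\ell h(y)-\ell^2/2.\tag{6}$$

Take $w\ne0$ satisfying (5), scaled so that $\|w\|_{L_2}=\ell/\alpha$. Its covariance is $(\ell/\alpha)^2\Gamma$ with $\operatorname{tr}\Gamma=1$. Let $y=w+g$, with $g$ independent of $w$. By Jensen's inequality, $Eh(y)\ge Eh(w)\ge\ell$. Gaussian integration by parts in $g$ gives

$$E\operatorname{rank}\nabla\Pi(y)=E\langle g,\Pi(y)\rangle\le\ell\,Eh(g)\le\ell^2/4.$$

Integration by parts in $w$, together with (6), gives

$$\frac{\ell^2}{\alpha^2}E\operatorname{tr}(\Gamma\nabla\Pi(y))=E\langle w,\Pi(y)\rangle=E\langle y,\Pi(y)\rangle-E\langle g,\Pi(y)\rangle\ge\frac{\ell^2}4.$$

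Since $\operatorname{tr}(\Gamma\nabla\Pi)$ lies in $[0,1]$, it is at least $\alpha^2/8$ with probability at least $\alpha^2/8$. The rank exceeds $r\triangleq4\ell^2/\alpha^2$ with probability at most $\alpha^2/16$. So, with probability at least $\alpha^2/16$, the vector $y$ lies in

$$Y_\Gamma\triangleq\{x:\ \operatorname{rank}\nabla\Pi(x)\le r,\ \operatorname{tr}(\Gamma\nabla\Pi(x))\ge\alpha^2/8\}.$$

We now replace $y$ by a vector whose law does not depend on $w$. By convexity, the relative entropy of the law of $y$ with respect to that of $g$ is at most $E|w|^2/2=\ell^2/(2\alpha^2)$. By the data processing inequality,

$$\frac{\alpha^2}{16}\ln\frac1{\Pr(g\in Y_\Gamma)}\le\frac{\ell^2}{2\alpha^2}+\ln2.$$

Thus $\Pr(g\in Y_\Gamma)\ge p\triangleq e^{-Cd/\alpha^4}$.

Draw independent copies $g_1,\dots,g_m$ of $g$. Let $P_i=\nabla\Pi(g_i)$ if its rank is at most $r$, and $P_i=0$ otherwise. With $\chi(x)=(x-\alpha^2/16)_+$, every $\Gamma$ as above satisfies $E\chi(\operatorname{tr}\Gamma P_1)\ge p\alpha^2/16$. The Frobenius norms satisfy $\|\Gamma\|_F\le1$ and $\|P_i\|_F^2\le r$. By symmetrization and the contraction inequality [9],

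$$E\sup_\Gamma\Big[E\chi(\operatorname{tr}\Gamma P_1)-\frac1m\sum_i\chi(\operatorname{tr}\Gamma P_i)\Big]\le\frac2mE\Big\|\sum_i\sigma_iP_i\Big\|_F\le2\sqrt{\frac rm}.$$

For some $m\le e^{C_\alpha d}$, the right side is smaller than $p\alpha^2/16$. Hence some realization has $\sum_i\chi(\operatorname{tr}\Gamma P_i)>0$ for all these $\Gamma$ at once. For each of them, some $P_i$ then has $\operatorname{tr}\Gamma P_i>\alpha^2/16$, which is the claim. ∎

The last preliminary lemma gives nets whose logarithmic size is much smaller than the dimension. It keeps the dimensions under control when Lemma 3 is applied repeatedly.

**Lemma 4.** *Fix $\omega\ge1$. For each $\Lambda\ge3$, there is a number $\Lambda'$, depending only on $\omega$ and $\Lambda$, such that $\Lambda'/\Lambda\to0$ as $\Lambda\to\infty$ and the following holds. If $S_0\subset\dots\subset S_j$ are subspaces with $\dim S_i\le\Lambda2^i$, then the set*

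$$\Big\{\sum_{i\le j}x_i:\ x_i\in S_i,\ |x_i|\le\omega4^{j-i}\Big\}$$

*is covered by at most $e^{\Lambda'2^j}$ translates of $W=2^{-j/2}B_\infty+B_2$ with centers in $S_j$.*

*Proof.* Put $l=j-i$. It suffices to cover each ball $S_i\cap\omega4^lB_2$ by translates of $2^{-l-1}W$ and to add the centers. Since $B_2\subset W$, the volume bound gives a cover of logarithmic size at most $C_\omega(l+1)\Lambda2^{j-l}$.

For a second bound, note that the coordinates of $P_{S_i}g$ have variances at most $1$, whose sum is at most $\Lambda2^j$. A centered Gaussian variable $\xi$ of variance $\nu\le1$ satisfies $E(|\xi|-h)_+^2\le\nu e^{-h^2/2}$. With $h=\sqrt{2\ln\Lambda}$, we get $E\operatorname{dist}(P_{S_i}g,hB_\infty)^2\le2^j$. Therefore $E\|P_{S_i}g\|_W\le(h+1)2^{j/2}$. By (F3), there is a cover of logarithmic size at most $C_\omega64^l2^j\ln\Lambda$.

We may thus take

$$\Lambda'=C_\omega\sum_{l\ge0}\min\{(l+1)2^{-l}\Lambda,\ 64^l\ln\Lambda\}.$$

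By dominated convergence, $\Lambda'/\Lambda\to0$. ∎

### 6.2 Proof to Lemma 1

For $0\preceq A\preceq I/2$,

$$Ee^{\sigma^\top A\sigma/2}=Ee^{\langle A^{1/2}g,\sigma\rangle}\le Ee^{g^\top Ag/2}=\det(I-A)^{-1/2}\le e^{\operatorname{tr}A}.$$

Take $A=\frac12\ln(m+1)A_m$. By (2) and Markov's inequality, $\Pr(\sigma^\top A_m\sigma>u)\le(m+1)^{-(u-2)/4}$. For $u\ge10$, these probabilities sum to at most $2^{-(u-10)/4}$. The coordinate kernels contribute the value $1$. Hence $E\|\sigma\|_{\mathcal D}^2\le10+4/\ln2\le16$. ∎

### 6.3 Proof to Lemma 2

We may assume $b(\mathcal C)=1$. We will write $v$ as a sum of linear functions of $v$. The terms of level $j$ will lie either in a subspace of dimension $O(2^j)$ from a short fixed list, or in the span of $O(2^j)$ coordinates.

Fix the numerical constants

$$\delta=\frac1{2000},\qquad\beta=7\delta^{-2},\qquad\eta=\frac1{1280\beta},\qquad L=64\eta^{-2},\qquad\omega=20L/\delta.$$

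Let $C_\eta$ be the constant of Lemma 3 for $\alpha=\eta$. By Lemma 4, we can then fix $\Lambda$ so large that

$$2LC_\eta(1+\Lambda')\le\Lambda.\tag{7}$$

**Step 1: the scales.** By Khintchine's inequality, $|x|\le2$ on $\mathcal C$. By (F1), it follows that $\|v\|_{L_2}\le4$. Put $\epsilon_j=E[d_j(v)\mathbf 1_{v\in\mathcal C}]$. Define $\rho_0=4$ and

$$\rho_{j+1}=\begin{cases}\rho_j/2&\text{if }\epsilon_j\le\delta\rho_j,\\ \rho_j&\text{otherwise.}\end{cases}$$

Then $\rho_{j+1}\le\rho_j/2+\epsilon_j/\delta$, so $\rho_j\le2^{-j}\rho_0+\delta^{-1}\sum_{i<j}2^{-(j-1-i)}\epsilon_i$. By (4),

$$\sum_j2^{j/2}\rho_j\le C.\tag{8}$$

**Step 2: the procedure.** We maintain a subspace $S$, a set $J$ of coordinates, and a decomposition

$$v=a+y+w,\qquad a\in S,\quad\operatorname{supp}y\subset J.$$

The objects $S$ and $J$ depend on the law of $v$, but not on its realization. The vectors $a,y,w$ are linear functions of $v$, and hence are centered Gaussian. Initially $S=\{0\}$, $J=\emptyset$ and $w=v$.

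Stage $j$ starts with $\|w\|_{L_2}\le\rho_j$ and makes moves until $\|w\|_{L_2}\le\rho_{j+1}$. Within the stage, write

$$\rho=\rho_j,\qquad\tau=\delta\rho\,2^{-j/2},\qquad H=\{i:\ Ew_i^2>\delta^2\tau^2\},$$

where $H$ refers to the current $w$. Let $w_H$ and $w_J$ denote coordinate projections of $w$. Whenever a move is needed, we have $\epsilon_j\le\delta\rho$ and $\rho/2<\|w\|_{L_2}\le\rho$. We make the first applicable move below.

1. If $\|w_H\|_{L_2}\ge\delta\rho$, add $H$ to $J$ and transfer $w_H$ from $w$ to $y$.
2. If $\|w_J\|_{L_2}\ge\eta\rho$, transfer $w_J$ from $w$ to $y$.
3. If $\|P_Sw\|_{L_2}\ge\eta\rho$, transfer $P_Sw$ from $w$ to $a$.
4. Otherwise, Step 3 supplies an orthogonal projection $P$ of rank at most $C_\eta(1+\Lambda')2^j$ with $\|Pw\|_{L_2}\ge\eta\rho/8$. Add its range to $S$ and transfer $Pw$ from $w$ to $a$.

Every move decreases $\|w\|_{L_2}^2$ by at least $\eta^2\rho^2/64$, so a stage has at most $L$ moves. Move 1 occurs at most $\delta^{-2}$ times per stage, and $|H|\le\delta^{-4}2^j$. Using (7), we conclude that, at every point of stage $j$,

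$$|J|\le2\delta^{-6}2^j,\qquad\dim S\le\Lambda2^j.\tag{9}$$

Let $S_i$ be the subspace at the end of stage $i$. Let $a_i$ and $y_i$ be the total amounts transferred to $a$ and $y$ in that stage. For the current stage, these symbols denote the current values. Then

$$a_i\in S_i,\qquad\|a_i\|_{L_2}\le L\rho_i,\qquad\|y_i\|_{L_2}\le L\rho_i.\tag{10}$$

**Step 3: Move 4 is available.** Suppose that a move is needed and that Moves 1–3 do not apply.

We have $\rho_i\le2^{j-i}\rho$. By (10) and Chebyshev's inequality, with probability at least $0.99$, we have $|a_i|\le20L\,4^{j-i}\rho$ for all $i\le j$. Lemma 4, scaled by $\delta\rho$, gives a set $\mathcal N\subset S$ of size at most $e^{\Lambda'2^j}$ such that, on this event,

$$a\in\mathcal N+\tau B_\infty+\delta\rho B_2.\tag{11}$$

Let $\operatorname{clip}$ truncate each coordinate to $[-2\tau,2\tau]$. Let $V$ consist of the normalizations of the nonzero vectors

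$$u=(I-P_S)\operatorname{clip}(q-\hat a),\qquad q\in U_j,\quad\hat a\in\mathcal N.$$

Then $|V|\le e^{(1+\Lambda')2^j}$. We claim that $w$ satisfies (5) with $\alpha=\eta$.

For $i\notin H$, we have $E(|w_i|-\tau)_+^2\le Ew_i^4/\tau^2\le3\delta^2Ew_i^2$. Since Move 1 does not apply, $E\operatorname{dist}(w,\tau B_\infty)^2\le4\delta^2\rho^2$. By Markov's inequality, the following conditions and (11) hold together with probability at least $0.93$:

$$v\in\mathcal C,\qquad d_j(v)\le100\delta\rho,\qquad\operatorname{dist}(w,\tau B_\infty)\le20\delta\rho,$$

$$|w|\le10\rho,\qquad|w_J|\le10\eta\rho,\qquad|P_Sw|\le10\eta\rho.$$

By (F1), with probability at least $0.1$, they hold and also $|w|\ge\rho/4$. Fix such a realization.

Write $v=q+y'+e$, where $q\in U_j$, $|\operatorname{supp}y'|\le2^j$ and $|e|\le100\delta\rho$. Take $\hat a\in\mathcal N$ as in (11). Then

$$q-\hat a=x+(y-y'),\qquad x\triangleq w+(a-\hat a)-e.$$

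The distance from $x$ to $2\tau B_\infty$ is at most $121\delta\rho$, and therefore $|\operatorname{clip}(x)-x|\le121\delta\rho$.

The difference $\operatorname{clip}(q-\hat a)-\operatorname{clip}(x)$ is supported on $J\cup\operatorname{supp}y'$, and its entries are at most $4\tau$ in absolute value. Its part outside $J$ has norm at most $4\tau2^{j/2}=4\delta\rho$. By (9), its part $y''$ on $J$ has norm at most $6\delta^{-2}\rho$. Since $a-\hat a\in S$, we obtain

$$u=(I-P_S)(w+e'+y''),\qquad|e'|\le(100+121+4)\delta\rho\le\rho/8.$$

In particular, $|u|\le|w+e'+y''|\le\beta\rho$. Moreover,

$$\langle u,w\rangle\ge|w|(|w|-|e'|)-|y''|\,|w_J|-\beta\rho\,|P_Sw|\ge\frac{\rho^2}{32}-20\beta\eta\rho^2=\frac{\rho^2}{64}.$$

So $\max_{u\in V}|\langle u,w\rangle|\ge\rho/(64\beta)$ with probability at least $0.1$, which proves the claim. Lemma 3 now gives the projection required by Move 4.

**Step 4: the dictionary.** The sets $\mathcal N$ and $V$, and the family $\mathcal P$ of Lemma 3, can be fixed as functions of $j$, $\rho_j$ and $(S_0,\dots,S_j)$. They depend neither on $J$ nor on any other feature of $v$.

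The number $\rho_i$ has at most $i+1$ possible values. Stage $i$ makes at most $L$ choices, each from a family of size at most $e^{C2^i}$. Hence, over all admissible $v$, the number of possible subspaces $S_j$ is at most

$$\prod_{i\le j}(i+1)\big(1+e^{C2^i}\big)^L\le e^{C'2^j}$$

for a universal constant $C'$. List the matrices $c2^{-j}P_{S_j}$, for all possible $S_j$ with $2^j\le n$, in order of increasing $j$. By (9), this list is a dictionary $\mathcal D$ if $c$ is small enough. It depends only on $\mathcal C$.

For $2^j\le n$, we have $\|P_{S_j}z\|_{L_2}\le C2^{j/2}[z]_{\mathcal D}$ by construction. The same holds for $2^j>n$, because $Ez_i^2\le[z]_{\mathcal D}^2$ for every $i$. For the same reason, the set $J$ at the end of stage $j$ satisfies $\|z_J\|_{L_2}\le C2^{j/2}[z]_{\mathcal D}$.

By (8), $\rho_j\to0$, so $v=\sum_j(a_j+y_j)$ in $L_2$. The Cauchy–Schwarz inequality, (10) and (8) give

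$$E\langle z,v\rangle\le C[z]_{\mathcal D}\sum_j2^{j/2}\rho_j\le C[z]_{\mathcal D}.\qquad∎$$

### 6.4 Proof to Theorem 1

Let $\mathcal C$ be the closure of $\bigcup_{K\in\mathcal K}K^{1/2}B_2$, so that $b(\mathcal C)=b(\mathcal K)$. Let $\mathcal D$ be the dictionary of Lemma 2.

Fix $K\in\mathcal K$ and $Z\succeq0$ with $\operatorname{tr}KZ>0$. Take $z\sim N(0,Z)$ and $v=Kz/(10\sqrt{\operatorname{tr}KZ})$. By Markov's inequality, $v\in K^{1/2}B_2$ with probability at least $0.99$. Since $E\langle z,v\rangle=\sqrt{\operatorname{tr}KZ}/10$, Lemma 2 gives

$$\operatorname{tr}KZ\le C\,b(\mathcal K)^2\max_{G\in\mathcal M(\mathcal D)}\operatorname{tr}GZ.$$

This also holds when $\operatorname{tr}KZ=0$. By the minimax theorem on $\{Z\succeq0:\operatorname{tr}Z=1\}\times\mathcal M(\mathcal D)$, one $G$ works for all $Z$. That is, $K\preceq Cb(\mathcal K)^2G$. ∎

### 6.5 Proof to Theorem 2

We may assume $b_s=1$. Write $L_t=\lambda_t^2K_t$, and consider all tuples $(L_1,\dots,L_T)$ that arise from admissible pairs $(k,\lambda)$. Call a block-diagonal dictionary *$\kappa$-good* if every tuple admits $G\in\mathcal M(\mathcal D)$ and $\mu\ge0$, $\|\mu\|_2\le1$, with $L_t\preceq\kappa^2\mu_t^2G_t$ for all $t$.

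The empty dictionary is $\kappa$-good for some finite $\kappa$, with $G=I/n$. We show that a $\kappa$-good dictionary $\mathcal D$ yields a $C\sqrt\kappa$-good dictionary $\mathcal D'$. Finitely many repetitions then bring $\kappa$ below a universal constant.

Put

$$\mathcal C_0=\bigcup_{(L_t)}\prod_tL_t^{1/2}B_2,\qquad\mathcal C_1=\bigcup_{G\in\mathcal M(\mathcal D)}G^{1/2}B_2.$$

By (3), $b(\mathcal C_0)=1$, and by Lemma 1, $b(\mathcal C_1)\le4$. Apply Lemma 2 to the closure $\mathcal C$ of $\sqrt\kappa(\mathcal C_0+20\mathcal C_1)$, which has $b(\mathcal C)\le81\sqrt\kappa$. Obtain $\mathcal D'$ by deleting the off-diagonal blocks of the resulting matrices. This preserves traces and does not increase spectral norms, so $\mathcal D'$ is a dictionary. It also preserves $[z]$ whenever $z$ has independent centered blocks.

Fix a tuple and PSD matrices $Z_1,\dots,Z_T$. Take independent $z_t\sim N(0,Z_t)$ and set

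$$\xi_t=\frac{L_t^{1/2}z_t}{\sqrt{\operatorname{tr}L_tZ_t}},\qquad v_t=L_t^{1/2}\xi_t,$$

with $\xi_t=0$ if the denominator vanishes. The blocks of $v$ with $|\xi_t|\le\sqrt\kappa$ form a vector in $\sqrt\kappa\,\mathcal C_0$. By (F2) and the goodness of $\mathcal D$, the remaining blocks form a vector in $\zeta\,\mathcal C_1$, where

$$\zeta^2=\kappa^2\sum_t\mu_t^2|\xi_t|^2\,\mathbf 1_{|\xi_t|^2>\kappa}.$$

By (F1), $E\zeta^2\le\kappa\sum_t\mu_t^2E|\xi_t|^4\le3\kappa$. So $\zeta\le20\sqrt\kappa$, and hence $v\in\mathcal C$, with probability at least $0.99$. With $\kappa'=C\sqrt\kappa$, Lemma 2 gives

$$\Big(\sum_t\sqrt{\operatorname{tr}L_tZ_t}\Big)^2\le\kappa'^2\max_{G\in\mathcal M(\mathcal D')}\sum_t\operatorname{tr}G_tZ_t.$$

The left side is concave and homogeneous in $(Z_t)$. By the minimax theorem, one $G$ works for all $(Z_t)$.

Let $c_t\ge0$ be the least number with $L_t\preceq c_t^2G_t$. It is finite, as is seen by taking a single nonzero block. Choose $x_t$ with $x_t^\top G_tx_t=c_t^2$ and $x_t^\top L_tx_t=c_t^4$. The choice $Z_t=x_tx_t^\top$ gives $(\sum_tc_t^2)^2\le\kappa'^2\sum_tc_t^2$. So $\mathcal D'$ is $\kappa'$-good, with $\mu_t=c_t/\kappa'$.

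This proves the domination. The inclusion of the two spaces follows from (F2). Finally, (3) and Lemma 1 give

$$\hat R(\mathcal F_{2,\mathcal K'})=\frac{2\sqrt R}{TN}\sqrt C\,b_s\,E\|\sigma\|_{\mathcal D}\le4\sqrt C\,\hat R(\mathcal F_{s,\mathcal K}).\qquad∎$$

### 6.6 Proof to Theorem 3

For $2\le s\le\infty$, the inclusions between $\ell_s$-balls give

$$T^{-1/s}b_\infty\le b_s\le T^{1/2-1/s}b_2.$$

By (3), it suffices to prove that $b_2\le4\sqrt{T\Psi_T}$ and $T^2\Psi_T\le Cb_\infty^2$.

For the first inequality, take any sequence $(A_m)$. The matrices

$$\frac{I_T\otimes A_m}{T\operatorname{tr}A_m+\ln(m+1)\|A_m\|},$$

with $0/0=0$, form a list $\mathcal D$ satisfying (2). Since $\|\sigma\|_{\mathcal D}\ge1$, the definition of $\Psi_T$ gives $\sum_t\sigma_t^\top K\sigma_t\le T\Psi_T\|\sigma\|_{\mathcal D}^2$ for all $K\in\mathcal K$. Lemma 1 yields $b_2\le4\sqrt{T\Psi_T}$.

For the second inequality, apply Theorem 2 with $T$ tasks, $s=\infty$ and $\lambda_t=1$. For $K\ne0$, we get $\mu_t>0$ and $K/\mu_t^2\preceq Cb_\infty^2G_t$. Since $\sum_t\mu_t^{-2}\ge T^2$, summing over $t$ gives

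$$K\preceq\frac{Cb_\infty^2}{T^2}\sum_tG_t.$$

Let $A_m^{(T)}$ be the sum of the $T$ blocks of the $m$-th element of the dictionary. Then $\sum_tG_t$ is a convex combination of coordinate kernels and the matrices $A_m^{(T)}$. By (2),

$$\operatorname{tr}A_m^{(T)}\le1,\qquad\|A_m^{(T)}\|\le\min\{1,\ T/\ln(m+1)\}.$$

Merge the lists for all $T$ by placing $A_m^{(T)}$ at position $p=2^{T-1}(2m-1)$, and fill the unused positions with zero. Since $\ln(p+1)\le T+\ln(m+1)$,

$$\operatorname{tr}A_m^{(T)}+\frac{\ln(p+1)}T\|A_m^{(T)}\|\le3.$$

Hence the merged sequence satisfies $\Psi_T\le3Cb_\infty^2/T^2$ for every $T$. ∎

### 6.7 Proof to Theorem 4

Let $\kappa(\mathcal D)$ be the least constant such that

$$E\,z'^\top Qz\le\kappa(\mathcal D)\,[z']_{\mathcal D}[z]_{\mathcal D}$$

for all $Q$ as in the theorem and all square-integrable $z,z'$. It is finite for every dictionary, since these matrices $Q$ form a bounded set and $E|z|^2\le n[z]_{\mathcal D}^2$.

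Given $\mathcal D$, define $\|x\|_Y=(\|x\|_X+\|x\|_{\mathcal D})/5$, so that $E\|\sigma\|_Y\le1$. Let $\mathcal D'$ be the dictionary that Lemma 2 assigns to the unit ball of the dual norm $\|\cdot\|_{Y^*}$. By Markov's inequality and scaling, every centered Gaussian $v$ satisfies

$$E\langle z,v\rangle\le C[z]_{\mathcal D'}\,E\|v\|_{Y^*}.\tag{12}$$

Take $z,z'$ with $[z]_{\mathcal D'},[z']_{\mathcal D'}\le1$. Only their joint second moments matter, so we may assume that both are linear functions of one standard Gaussian vector $g$.

By (12) and the Hahn–Banach theorem, the functional $v\mapsto E\langle z,v\rangle$ extends from the linear functions of $g$ to $L_1(Y^*)$, with norm at most $C$. So there is a function $u(g)$ with $\|u\|_Y\le C$ almost surely, whose Hermite component of degree one is $u_1=z$. Replacing $u$ by its odd part, we may assume that $u=\sum_{p\text{ odd}}u_p$. Construct $u'$ from $z'$ in the same way.

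Let $g_\epsilon$ be a standard Gaussian vector with coordinatewise correlation $\epsilon\in(0,1)$ to $g$. Then

$$E\,u'(g)^\top Qu(g_\epsilon)=\epsilon\,E\,z'^\top Qz+\epsilon^3E\,u'^\top Qw,\qquad w=\sum_{p\ge3}\epsilon^{p-3}u_p(g).$$

The left side is at most $C$ in absolute value, because $u$ and $u'$ are bounded in $\|\cdot\|_X$. By orthogonality of the Hermite components, $[w]_{\mathcal D}\le[u]_{\mathcal D}\le C$. Likewise, $[u']_{\mathcal D}\le C$. Therefore

$$\kappa(\mathcal D')\le C/\epsilon+C\epsilon^2\kappa(\mathcal D).$$

Choose $\epsilon$ with $C\epsilon^2\le1/2$. Finitely many repetitions give a dictionary $\mathcal D$ with $\kappa(\mathcal D)\le C$.

Finally, take independent $z_\pm\sim N(0,Z_\pm)$, and put $z=z_++z_-$ and $z'=z_+-z_-$. Then

$$\operatorname{tr}Q(Z_+-Z_-)\le C\max_{G\in\mathcal M(\mathcal D)}\operatorname{tr}G(Z_++Z_-).$$

By the minimax theorem, one $G$ works for all $Z_\pm\succeq0$. Taking $Z_-=0$, and then $Z_+=0$, gives $-CG\preceq Q\preceq CG$. ∎
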